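# Exact Identification of Unknown Intervention Targets in Structural Causal Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which observed variables of a structural causal model have been intervened on, given their distributions in several environments. Under latent confounding, existing methods for nonlinear models return only a superset of these targets. We show that interventions that change the scale of a noise can be located exactly, even if the targets are confounded and the confounders are intervened on as well. We prove this in two settings. In the first, the mechanisms are Lipschitz and the latent noises have lighter tails than the observed ones. Two environments then suffice, whatever the number of targets and confounders, and a uniformly consistent estimator exists. In the second, the mechanisms may grow arbitrarily, the changing noises belong to unknown exponential families of order one, and the latent variables that are targets or act on targets have at most $m$ joint states. Then $O(m^4k)$ generic environments identify $k$ targets. Neither result assumes faithfulness, sparsity, additive noise, or that the noises are functions of the observed variables. Without a restriction on the confounders, both conclusions fail for any number of environments.

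## 1 Introduction

When a drug is applied to a cell or a fault appears in a computer system, many measured variables change their distribution. Only some of them were acted on directly. The others respond through their causes. Finding the first group is hardest when some causes are hidden, because a hidden cause can transmit a change to a variable whose own mechanism is intact.

For nonlinear models with latent confounders, the available guarantees concern a set of *candidate* targets. Invariance tests cannot exclude a variable that is joined to the environment by an inducing path (Jaber et al., 2020). Yang, Salehkaleybar and Kiyavash (2024) obtain a smaller set with their LIT algorithm. It first recovers the changing noises by nonlinear independent component analysis (ICA), and then matches them to variables by conditional independence (CI) tests.

Two obstacles remain. First, the recovery phase of LIT needs each changing noise to be a function of the observed variables. In linear non-Gaussian models, this excludes every target that has a latent parent. Yang et al. prove this and leave a stronger recovery result as an open direction. Second, even with the noises in hand, the candidate set may contain all observed variables.

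We remove both obstacles for two broad classes of models by using information that CI tests discard. Rescaling a noise changes the probability of its large values by an unbounded factor. A light-tailed or finite-state confounder cannot imitate such a change. Our main contributions are as follows.

- For Lipschitz mechanisms and light-tailed confounders, **two environments** determine the factor by which the noise of each observed variable was rescaled (Theorem 1). No parameter values are excluded. The matching step uses a quadratic number of tests.
- In this setting, the targets can be estimated with an exponentially small error probability, uniformly over bounded classes of models (Corollary 1). No form of faithfulness is required.
- For finite-state confounders, the targets are identifiable with no growth condition on the mechanisms and with unknown noise families. The number of environments is linear in the number of targets (Theorem 2). The sufficient statistics of the changing noises are recovered up to an error that takes finitely many values.

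In both settings the confounders may themselves be targets, and the graph may be complete.

## 2 Preliminaries

Bold letters denote sets or vectors of random variables, and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, $\pi_A$ is the projection of $\mathbb R^n$ onto the coordinates in $A$. We write $\dim$ for Hausdorff dimension. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Structural Causal Models.** A structural causal model (SCM) $\mathcal M$ consists of assignments $X_i:=f_i(PA_i,N_i)$ over a directed acyclic graph. Here $PA_i$ are the parents of $X_i$, and the real-valued noises $N_i$ are independent. The variables are split into observed variables $\mathbf O=(X_1,\dots,X_n)$ and latent variables $\mathbf L$. A *causal order* lists each variable after its ancestors.

**Soft Intervention.** As in Yang et al. (2024), an intervention on $X_i$ changes the distribution of $N_i$. It leaves $f_i$ and $PA_i$ unchanged.

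## 3 Methodology

### 3.1 Problem definition

We are given the densities $p_1,\dots,p_D$ of $\mathbf O$ in $D$ environments. A variable is a *target* if the law of its noise is not the same in all environments. Let $\mathbf{T_O}$ be the set of observed targets. We call $\mathbf{T_O}$ *identifiable* in a class of models if any two members with the same $p_1,\dots,p_D$ have the same $\mathbf{T_O}$. The two members may have different graphs, causal orders and latent variables.

Some restriction on the confounders is necessary.

**Example 1.** Let $Z,W_1,W_2$ be independent, all Gaussian or all Laplace. Let only the scale of $Z$ change across environments, and put $(X_1,X_2)=(Z+W_1,\,Z+W_2)$. Three SCMs with one latent variable $H$ generate these data.

| Latent variable | Assignments | $\mathbf{T_O}$ |
|---|---|---|
| $H:=W_1$ | $X_1:=H+Z,\quad X_2:=X_1-H+W_2$ | $\{X_1\}$ |
| $H:=W_2$ | $X_2:=H+Z,\quad X_1:=X_2-H+W_1$ | $\{X_2\}$ |
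| $H:=Z$ | $X_1:=H+W_1,\quad X_2:=H+W_2$ | $\emptyset$ |

The confounder in this example is continuous and has tails of the same order as the noises. We study what happens when either feature is removed.

**Assumption 1 (Light-tailed confounders).** There are unknown constants $K\ge1$ and $\alpha>0$ such that:

(a) Every $f_i$ is $K$-Lipschitz. For each observed variable, $f_i(pa,z)-f_i(pa,z')\ge (z-z')/K$ whenever $z>z'$.

(b) In environment $d$, the noise of each observed $X_i$ has a density $p_{d,i}$ with locally bounded logarithm, and $-\log p_{d,i}(z)/|z|^\alpha\to\theta_{d,i}\in(0,\infty)$ as $|z|\to\infty$. An intervention on an observed variable changes this rate.

(c) In every environment, each latent noise satisfies $\mathbb E\exp(c|N_l|^\alpha)<\infty$ for all $c$.

Part (b) covers changes of variance in Gaussian ($\alpha=2$) and Laplace ($\alpha=1$) noise. Part (c) holds for bounded latent noises. It also holds for Gaussian latent noises when $\alpha<2$. For instance, one may take the nonlinear models simulated by Yang et al., which are leaky-ReLU networks with positive weights and Laplace noise, and add any number of Gaussian confounders as inputs. Subject to (c), the latent noise laws may change arbitrarily.

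The second assumption places no limit on the growth of the mechanisms. Let $\mathbf H$ collect the latent parents of the observed targets, the latent targets, and the parents of the latent targets.

**Assumption 2 (Finite-state confounders).**

(a) For $X_j\in\mathbf{T_O}$, $f_j$ is continuous and $f_j(pa,\cdot)$ is an increasing bijection of $\mathbb R$. All other mechanisms are measurable and bounded on bounded sets.

(b) For $X_j\in\mathbf{T_O}$, the density of $N_j$ in environment $d$ is proportional to $Q_j(z)\exp(\lambda_{d,j}s_j(z))$, where $Q_j>0$. The function $s_j$ is continuous and even, and it increases strictly from $0$ to $\infty$ on $[0,\infty)$. The statistic $S_j=s_j(N_j)$ satisfies $\mathbb E e^{cS_j}=\infty$ for some $c$.

(c) $\mathbf H$ consists of latent variables and takes values in a set $\mathcal H$ with $|\mathcal H|\le m$. In every environment, $(\mathbf O,\mathbf H)$ has a positive density on $\mathbb R^n\times\mathcal H$.

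Part (b) is the order-one exponential family used by Yang et al., with an added tail condition that Gaussian, Laplace and Student noises satisfy. Both $Q_j$ and $s_j$ are unknown. Each state of $\mathbf H$ may select entirely different mechanisms. Latent variables outside $\mathbf H$ may be continuous.

The models in Example 1 satisfy parts (a) and (b) of both assumptions. Part (c) therefore cannot be dropped from either one.

### 3.2 Recovery Phase

We keep the two-phase plan of LIT. Since the noises are no longer functions of $\mathbf O$, the first phase has to recover something weaker.

**Light-tailed confounders.** Let $D=2$ and $\rho_i=\theta_{2,i}/\theta_{1,i}$. Thus $X_i\in\mathbf{T_O}$ if and only if $\rho_i\ne1$. Call a pair of continuous functions $(I_1,I_2)$ a *tail limit* if, along some sequence $R\to\infty$,

$$-R^{-\alpha}\log p_d(Rx)\to I_d(x),\qquad d=1,2,$$

uniformly on bounded sets, up to a null set. For $\rho>0$, let $Z_\rho=\{x: I_2(x)=\rho I_1(x)\}$, and define $V_\rho$ as follows.

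- If $I_2-\rho I_1$ takes both signs, $V_\rho$ is the set of points at which $Z_\rho$ is not locally homeomorphic to $\mathbb R^{n-1}$.
- Otherwise, $V_\rho=Z_\rho$.

**Proposition 1.** *Under Assumption 1, $\alpha$ is determined by $p_1$, and a tail limit exists. Number the observed variables in a causal order. For every tail limit there are Lipschitz functions $\varphi_i$ such that, for all $\rho>0$,*

$$V_\rho=\{x:\ x_i=\varphi_i(x_1,\dots,x_{i-1})\text{ for all } i \text{ with }\rho_i\neq\rho\}. \tag{1}$$

Informally, $V_\rho$ contains the extreme observations produced by the noises with ratio $\rho$ alone. It is a single point unless $\rho$ is one of the $\rho_i$. The sets $V_\rho$ are computed from $p_1$ and $p_2$, without knowledge of the causal order.

**Finite-state confounders.** Let $k=|\mathbf{T_O}|$, $\lambda_d=(\lambda_{d,j})_j\in\mathbb R^k$ and $\mathbf S=(S_j)_j$. By Assumption 2(a), $\mathbf S=\mathbf s(\mathbf O,\mathbf H)$ for a function $\mathbf s(x,h)$ that is continuous in $x$. We denote its components by $s_j(x,h)$. Each observation thus leaves at most $m$ possible values of $\mathbf S$. Primes refer to a second model $\mathcal M'$, which may have a different number of targets.

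**Proposition 2.** *Let $D>4m^4(k+1)$. There is a Lebesgue-null set $\mathcal N\subset(\mathbb R^k)^D$, depending only on $k$, $m$ and $D$, with the following property. Suppose $\mathcal M$ and $\mathcal M'$ satisfy Assumption 2 and have the same $p_1,\dots,p_D$, and $(\lambda_1,\dots,\lambda_D)\notin\mathcal N$. Then there are a matrix $B$, a vector $b$ and a constant $C>0$ such that:*

*(I) $\lambda'_d=B\lambda_d+b$ for all $d\in[D]$.*

*(II) For every $x$, the finite sets $\{\mathbf s(x,h)\}_h$ and $\{B^\top\mathbf s'(x,h')\}_{h'}$ are within Hausdorff distance $C$.*

*(III) In some environment, the two models can be realized on one probability space, with the same $\mathbf O$, so that $\mathbf S-B^\top\mathbf S'$ takes finitely many values, all of norm at most $C$.*

Genericity is required only of the parameters $\lambda_d$ of the true model. It holds almost surely if they are drawn from a joint density. The mechanisms and the changes in the latent variables may be chosen adversarially afterwards.

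### 3.3 Matching Phase

#### 3.3.1 Matching phase with light-tailed confounders

For $A\subseteq[n]$, let $\delta_\rho(A)=\dim\pi_A(V_\rho)$. Call $A$ *tight* if $\sum_\rho\delta_\rho(A)=|A|$. The empty set is tight.

**Proposition 3.** *Under Assumption 1, the following statements hold.*

*(I) $\delta_\rho(A)\ge|\{i\in A:\rho_i=\rho\}|$ for all $A$ and $\rho$.*

*(II) If $A$ is tight, equality holds in (I) for every $\rho$.*

*(III) If $A\ne[n]$ is tight, then $A\cup\{i\}$ is tight for some $i\notin A$.*

A tight set need not be ancestral. By (II), it counts the ratios correctly in any case. This is why faithfulness is not needed.

> **Algorithm 1.**
> 1. Take a tail limit of $(p_1,p_2)$ and form the sets $V_\rho$. Set $A\gets\emptyset$.
> 2. While $A\neq[n]$:
>    - Find $i\notin A$ such that $A\cup\{i\}$ is tight.
>    - Let $\hat\rho_i$ be the value of $\rho$ with $\delta_\rho(A\cup\{i\})=\delta_\rho(A)+1$.
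>    - Set $A\gets A\cup\{i\}$.
> 3. Return $\{X_i:\hat\rho_i\neq1\}$.

**Theorem 1.** *Under Assumption 1 with $D=2$, Algorithm 1 uses at most $n(n+1)/2$ tightness tests and finds $\hat\rho_i=\rho_i$ for every $i$. In particular, $\mathbf{T_O}$ is identifiable from two environments.*

With more environments, the theorem applies to each pair. It then tells us which variables were intervened on between any two of them.

**Example 2.** Let $X_1:=H+N_1$ and $X_2:=|X_1+H|+N_2$, with Laplace noises and a Gaussian latent $H$. Let the scale of $N_1$ double, so that $\rho_1=1/2$ and $\rho_2=1$. The path $N_1\to X_1\leftarrow H\to X_2$ is inducing. The candidate set of Jaber et al. is therefore $\{X_1,X_2\}$. So is that of LIT, even if $N_1$ is handed to it.

Here $V_{1/2}=\{x_2=|x_1|\}$ and $V_1=\{x_1=0\}$. The set $\{1\}$ is tight and $\{2\}$ is not, and Algorithm 1 returns $\{X_1\}$. The output is the same if the mean and variance of $H$ also change.

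**Remark 1.** In a linear Gaussian model without latent variables, let $\Sigma_d$ be the covariance in environment $d$. The $V_\rho$ are then the eigenspaces of $\Sigma_2\Sigma_1^{-1}$. This matrix is triangular in a causal order, so its diagonal lists the variance ratios. Propositions 1 and 3 replace these two linear facts by arguments about topology and dimension.

Algorithm 1 operates on distributions. Identifiability without exceptions also gives a guarantee for samples.

**Corollary 1.** *Fix $K$, exponents $\beta>\alpha$, and the numbers of observed and latent variables. Consider all models with $D=2$ in which:*

- *Assumption 1(a) holds and $|f_i(0)|\le K$;*
- *the observed noises have densities proportional to $\exp(-\theta_{d,i}|z|^\alpha)$, with $\theta_{d,i}\in[1/K,K]$;*
- *every observed target has $|\theta_{1,i}-\theta_{2,i}|\ge1/K$;*
- *every latent noise has $\mathbb E\exp(|N_l|^\beta/K)\le K$.*

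*There is an estimator that, from $t$ samples per environment, returns $\mathbf{T_O}$ with probability at least $1-Ce^{-ct}$. The constants $C,c>0$ are the same for all these models.*

#### 3.3.2 Matching phase with finite-state confounders

**Theorem 2.** *Under the hypotheses of Proposition 2, $\mathbf{T'_O}=\mathbf{T_O}$. Moreover, with rows and columns indexed by the targets, $B$ is diagonal with positive diagonal. Thus $4m^4(k+1)+1$ generic environments identify the observed targets. They also identify the parameters of each target up to an increasing affine map.*

The proof rests on two properties of a target $X_j$. The possible values of $S_j$ given $\mathbf O=x$ depend only on $x_j$ and its parents. Among these variables, only $X_j$ becomes extreme when $S_j$ is large, since the parents are independent of $N_j$. Both properties survive the bounded error left by Proposition 2.

**Remark 2.** If $m=1$, then $\mathbf S-B^\top\mathbf S'$ is a continuous function of $\mathbf O$ with finitely many values, so it is constant. The statistics are then recovered exactly, as in Yang et al. (2024), although their bound on $D$ is smaller by a constant factor. Even in this case, Theorem 2 dispenses with their T-faithfulness assumption.

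## 4 Comparison with previous work

Under causal sufficiency, targets can be found by regression invariance in linear models (Ghassami et al., 2017), or by invariance tests under a faithfulness condition (Squires et al., 2020). Montagna (2025) and Montagna and Locatello (2026) identify nonlinear causal graphs from a base environment and two auxiliary ones, also without latent confounders.

With latent confounders, Jaber et al. (2020), Mooij et al. (2020) and Varici et al. (2022) work with invariance and independence constraints, which in general leave the targets undetermined. Yang et al. (2024) is the closest work. We take from it the problem, the intervention model and the two-phase plan. Our results do not conflict with the completeness theorem of Jaber et al., because we use more than these constraints. In return, we treat only interventions that affect the tails of a noise. Rothenhäusler et al. (2015), Taeb et al. (2021) and Xu et al. (2026) also go beyond CI constraints under confounding, but in linear models.

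Several results identify nonlinear latent models without invertibility by assuming three conditionally independent groups of observations (Zheng et al., 2025; Sahani, 2026). For finite-state confounders, Mazaheri et al. (2023) use rank tests that detect d-separation given the latent class. Our results need no conditional independence among the observed variables.

Some of our tools have earlier sources. The linear picture in Remark 1 is that of joint diagonalization (Pham and Cardoso, 2001). Identification from tails goes back to work on mixtures (Teicher, 1963) and selection models (Chamberlain, 1986). Gnecco et al. (2021) use extremes to find causal orders in linear heavy-tailed models, and Pasche et al. (2023) study how the tail of a confounder affects that approach. Lemma 1 below is a version of a counting argument of Sontag (2002).

## 5 Conclusions

We showed that latent confounding need not force one to settle for a candidate set of targets. With Lipschitz mechanisms and light-tailed confounders, two environments determine every change of scale. With finite-state confounders, a linear number of generic environments determines the targets for monotone mechanisms of arbitrary growth.

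These are identifiability results, and both rely on tails. The constants in Corollary 1 come from compactness and may be poor, so an efficient estimator remains to be found. Pure mean shifts are not covered. We also do not know whether the number of environments in Theorem 2 must grow with $m$.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

**Step 1: The latent noises do not affect the leading order of $\log p_d$.** Let $\ell$ be a value of the vector $\mathbf{N_L}$ of latent noises. Each latent variable is a Lipschitz function of $\ell$ and of its observed ancestors. Solving the assignment of $X_i$ for its noise therefore gives

$$N_i=g_i(X_1,\dots,X_i,\mathbf{N_L}).$$

By Assumption 1(a), $g_i(x,\ell)$ is Lipschitz, and it increases in $x_i$ with slopes in $[1/K,K]$. Condition on $\mathbf{N_L}$ and change variables one coordinate at a time. The Jacobian lies in $[K^{-n},K^n]$, so for almost every $x$,

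$$p_d(x)\asymp\mathbb E_d\prod_{i=1}^n p_{d,i}\big(g_i(x,\mathbf{N_L})\big).$$

Put $J_d(x)=\sum_i\theta_{d,i}|g_i(x,0)|^\alpha$. We use the elementary inequality $\big||u+v|^\alpha-|u|^\alpha\big|\le\varepsilon|u|^\alpha+C_\varepsilon|v|^\alpha$, Assumption 1(b), and the Lipschitz property of $g_i$. Together they show that for every $\varepsilon>0$ there is a $C$ with

$$\Big|\sum_i\log p_{d,i}(g_i(x,\ell))+J_d(x)\Big|\le\varepsilon|x|^\alpha+C(1+|\ell|^\alpha)\quad\text{for all }x,\ell .$$

By Assumption 1(c) and independence, $\mathbb E_d\exp(\pm C|\mathbf{N_L}|^\alpha)$ is finite and positive. Hence, for almost every $x$,

$$|\log p_d(x)+J_d(x)|\le\varepsilon|x|^\alpha+C'_\varepsilon. \tag{2}$$

The map $g(\cdot,0)$ and its inverse are Lipschitz, so $J_d(x)\asymp|x|^\alpha$ for large $x$. By (2), $p_1$ determines $\alpha$.

**Step 2: The tail limits.** The maps $x\mapsto g(Rx,0)/R$ are uniformly Lipschitz, and their values at the origin tend to zero. By the Arzelà–Ascoli theorem, every sequence $R\to\infty$ has a subsequence along which they converge locally uniformly to a map $\bar g$. By (2), tail limits exist, and each has the form

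$$I_d(x)=\sum_i\theta_{d,i}|\bar g_i(x)|^\alpha .$$

The function $\bar g_i$ is Lipschitz, depends only on $x_1,\dots,x_i$, and has slopes in $[1/K,K]$ in $x_i$. Thus $\bar g$ is a homeomorphism of $\mathbb R^n$. Moreover, $\bar g_i(x)=0$ is equivalent to $x_i=\varphi_i(x_1,\dots,x_{i-1})$ for a Lipschitz function $\varphi_i$.

**Step 3: The singular points.** Let $y_i=\operatorname{sign}(\bar g_i)\,(\theta_{1,i}|\bar g_i|^\alpha)^{1/2}$. The map $x\mapsto y$ is a homeomorphism of $\mathbb R^n$, and

$$I_2-\rho I_1=\sum_i(\rho_i-\rho)y_i^2 .$$

Let $Y=\{y: y_i=0\text{ whenever }\rho_i\ne\rho\}$. It remains to show that $V_\rho$ corresponds to $Y$. If the quadratic form does not take both signs, its zero set is $Y$, as required.

Otherwise, let the form have $a\ge1$ positive, $b\ge1$ negative and $e$ zero coefficients. Outside $Y$ its gradient is nonzero, so the zero set is a manifold of dimension $n-1$ there. The whole zero set is homeomorphic to the product of $\mathbb R^e$ with the open cone over $\Sigma=\mathbb S^{a-1}\times\mathbb S^{b-1}$. The set $Y$ corresponds to $\mathbb R^e\times\{\text{apex}\}$.

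At a point of $Y$, the local homology of the zero set is the reduced homology of $\Sigma$, shifted in degree by $e+1$. Its total rank is $4-1=3$. At a point of a manifold, the total rank is $1$. Local homology is invariant under homeomorphisms, so $Y$ is exactly the set of non-manifold points. This proves (1). ∎

### A.2 Proofs of Proposition 3 and Theorem 1

(I) In (1), the coordinates with $\rho_i=\rho$ can be chosen freely, and the others are then determined recursively. So $\pi_A(V_\rho)$ projects onto the whole coordinate space indexed by $\{i\in A:\rho_i=\rho\}$. Projections do not increase Hausdorff dimension.

(II) The right-hand sides in (I) sum to $|A|$.

(III) Let $i$ be the first index in the causal order that is not in $A$. All earlier indices belong to $A$. If $\rho\ne\rho_i$, then by (1) the set $\pi_{A\cup\{i\}}(V_\rho)$ is the graph of a Lipschitz function over $\pi_A(V_\rho)$. The two sets then have the same dimension. If $\rho=\rho_i$, the set is contained in $\pi_A(V_\rho)\times\mathbb R$, so the dimension grows by at most one. Hence $\sum_\rho\delta_\rho(A\cup\{i\})\le|A|+1$, and (I) gives equality.

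For Theorem 1, statement (III) shows that each iteration finds an index, after at most $n-|A|$ tests. Applying (II) to $A$ and to $A\cup\{i\}$ shows that $\delta_\rho$ increases only for $\rho=\rho_i$, and by exactly one. The algorithm uses only $p_1$ and $p_2$. Its output therefore equals the vector of ratios of every model that satisfies Assumption 1 and generates these densities. ∎

### A.3 Proof of Corollary 1

For $\mathbf W\subseteq\mathbf O$, let $\mathcal P_{\mathbf W}$ be the set of pairs of observed laws generated by models in the class with $\mathbf{T_O}=\mathbf W$. These sets are pairwise disjoint by Theorem 1.

Each is also weakly compact. Indeed, any sequence of such models has a subsequence along which the graph is fixed, the mechanisms converge locally uniformly, the rates converge, and the latent noise laws converge weakly. All the stated bounds pass to the limit. The gap $1/K$ ensures that the limit has the same targets. The observed laws converge weakly to those of the limit model.

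Two distinct pairs of laws differ in the mean of some continuous function with values in $[0,1]$, in one of the environments. By compactness, there are finitely many such functions and an $\eta>0$ with the following property: pairs from different sets $\mathcal P_{\mathbf W}$ differ by at least $\eta$ in one of the corresponding means. Return the $\mathbf W$ whose set of mean vectors is closest to the empirical means in the maximum norm. This is correct whenever all empirical means have error below $\eta/2$. Hoeffding's inequality gives the bound. ∎

### A.4 Proof of Proposition 2

We use two lemmas.

**Lemma 1.** *Let $F(a,\lambda)$ be real-analytic on $\mathbb R^q\times\mathbb R^k$. For almost every $(\lambda_0,\dots,\lambda_q)$, the following holds for all $a$: if $F(a,\lambda_d)=0$ for $d=0,\dots,q$, then $F(a,\cdot)\equiv0$.*

*Proof.* The case $k=0$ is trivial. Suppose $F(a,\cdot)\not\equiv0$ vanishes at each $\lambda_d$. By analyticity, for each $d$ some partial derivative $F_d=\partial_\lambda^{\beta_d}F$ vanishes at $(a,\lambda_d)$ and has a nonzero $\lambda$-gradient there. For fixed multi-indices $\beta_d$, these conditions define a submanifold of the space of $(a,\lambda_0,\dots,\lambda_q)$. Its dimension is $q+(q+1)(k-1)<(q+1)k$. Its projection to the $\lambda$ coordinates is therefore null. There are countably many choices of multi-indices. ∎

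**Lemma 2.** *Under Assumption 2, fix an environment and a target $X_j\in\mathbf{T_O}$. Let $E_R=\{x:\min_h s_j(x,h)>R\}$. Then $P(\mathbf O\in E_R)\asymp P(S_j>R)$, uniformly in $R>0$.*

*Proof.* The event $\mathbf O\in E_R$ implies $S_j>R$, which gives the upper bound. Let $\mathbf Y$ and $\mathbf U$ be the observed and latent parents of $X_j$. Choose $r>0$ with $s_j(r)=R$. Let $u^+(y)$ maximize $f_j(y,u,r)$ over the finitely many values $u$ of $\mathbf U$.

If $\mathbf U=u^+(\mathbf Y)$ and $N_j>r$, then $X_j>f_j(\mathbf Y,u,r)$ for all $u$, and so $\mathbf O\in E_R$. By Assumption 2(c),

$$P(\mathbf U=u^+(\mathbf Y))\ge c:=\mathbb E\min_uP(\mathbf U=u\mid\mathbf Y)>0 .$$

The same argument applies to $N_j<-r$, with a minimizer of $f_j(y,u,-r)$. Since $N_j$ is independent of $(\mathbf Y,\mathbf U)$, we obtain $P(\mathbf O\in E_R)\ge cP(|N_j|>r)$. ∎

**The null set.** For $r\le2m$, consider the function

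$$\det\big[c_{uv}e^{\lambda\cdot z_{uv}}\big]_{u,v\le r},$$

with parameters $c_{uv}\in\mathbb R$ and $z_{uv}\in\mathbb R^k$. It has $q=r^2(k+1)\le4m^2(k+1)$ parameters. Let $\mathcal N$ be the union of the exceptional sets of Lemma 1, over all $r$ and all choices of $q+1$ environments. Outside $\mathcal N$, such a determinant vanishes either identically or at no more than $4m^2(k+1)$ of the $\lambda_d$.

**The densities.** Between environments, only the conditional laws of the targets change. For an observed target, the likelihood ratio is an exponential in $S_j$. For a latent target, it is a positive function of $\mathbf H$. The density of $(\mathbf O,\mathbf H)$ therefore has the form

$$p_d(x,h)=\gamma_d(h)\,w_h(x)\,e^{\lambda_d\cdot\mathbf s(x,h)},\qquad \gamma_d(h)>0,\quad w_h(x)>0. \tag{3}$$

The same holds for $\mathcal M'$. Let $\mathcal X$ be the set of full measure on which $\sum_hp_d(x,h)=\sum_{h'}p'_d(x,h')$ for all $d$.

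**Step 1: An affine relation on many environments.** Let $l_1,l_2,\dots$ index the observed targets of $\mathcal M'$ in its causal order. For each integer $\nu\ge1$, choose $x^\nu\in\mathcal X$ with

$$\min_{h'}s'_{l_1}(x^\nu,h')>\nu,\qquad \min_{h'}s'_{l_{a+1}}(x^\nu,h')>\nu\max_{h'}s'_{l_a}(x^\nu,h')\quad\text{for all }a. \tag{4}$$

To see that this is possible, choose the coordinates one at a time in causal order. The value $s'_l(x,h')$ depends only on $x_l$ and earlier coordinates, and it tends to infinity with $x_l$. The inequalities define an open set, and $\mathcal X$ is dense.

For each $d$, choose states $h$ and $h'$ that maximize $p_d(x^\nu,\cdot)$ and $p'_d(x^\nu,\cdot)$. Pass to a subsequence along which these choices do not depend on $\nu$. Some pair $(h,h')$ is then shared by a set $\mathcal G$ of at least $D/m^2>4m^2(k+1)$ environments.

Each maximum is within a factor $m$ of the common sum. Taking logarithms in (3) gives

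$$\lambda'_d\cdot\mathbf s'(x^\nu,h')=c_\nu+\lambda_d\cdot\mathbf s(x^\nu,h)+O(1),\qquad d\in\mathcal G,$$

where $c_\nu$ does not depend on $d$.

Let $\xi\in\mathbb R^{\mathcal G}$ satisfy $\sum\xi_d=0$ and $\sum\xi_d\lambda_d=0$. Then $(\sum\xi_d\lambda'_d)\cdot\mathbf s'(x^\nu,h')$ is bounded. This forces $\sum\xi_d\lambda'_d=0$, since by (4) the last nonzero coordinate would make the product unbounded. Thus every affine dependence among the $\lambda_d$, $d\in\mathcal G$, also holds among the $\lambda'_d$. Hence there are $B$ and $b$ with

$$\lambda'_d=B\lambda_d+b\qquad\text{for } d\in\mathcal G.$$

**Step 2: An identity in $\lambda$.** Let $a$ run over the states of both models, of which there are at most $2m$. Define

$$z_h(x)=\mathbf s(x,h),\quad c_h(x)=w_h(x),\qquad z_{h'}(x)=B^\top\mathbf s'(x,h'),\quad c_{h'}(x)=-w'_{h'}(x)e^{b\cdot\mathbf s'(x,h')}.$$

Put $v_x(\lambda)=(c_a(x)e^{\lambda\cdot z_a(x)})_a$ and $\Gamma_d=(\gamma_d,\gamma'_d)$. Equality of the observed densities reads

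$$v_x(\lambda_d)\cdot\Gamma_d=0\qquad(x\in\mathcal X,\ d\in\mathcal G).$$

Regard the $v_x(\lambda)$, $x\in\mathcal X$, as the rows of a matrix. Let $\Delta(\lambda)$ be a minor of maximal size among those that are not identically zero. Let it have rows $x_1,\dots,x_r$ and column set $J$. By the choice of $\mathcal N$, there is a $d_0\in\mathcal G$ with $\Delta(\lambda_{d_0})\ne0$.

Define a vector $\Gamma(\lambda)$ as follows. For $a\notin J$, put $\Gamma_a(\lambda)=\Gamma_{d_0,a}\Delta(\lambda)/\Delta(\lambda_{d_0})$. For $a\in J$, solve the $r$ equations $v_{x_i}(\lambda)\cdot\Gamma(\lambda)=0$ by Cramer's rule. The denominator $\Delta(\lambda)$ cancels. Each $\Gamma_a$ is therefore a linear combination of exponentials $e^{\lambda\cdot z}$, with frequencies $z$ in a finite set $\Phi$. Uniqueness of the solution at $\lambda_{d_0}$ gives $\Gamma(\lambda_{d_0})=\Gamma_{d_0}$.

By maximality of $r$, wherever $\Delta(\lambda)\ne0$ each $v_x(\lambda)$ is a linear combination of the $v_{x_i}(\lambda)$. Such $\lambda$ are dense, so

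$$\sum_ac_a(x)\,e^{\lambda\cdot z_a(x)}\,\Gamma_a(\lambda)=0\qquad\text{for all }x\in\mathcal X,\ \lambda\in\mathbb R^k. \tag{5}$$

**Step 3: Proof of (II) and (III).** Fix $x\in\mathcal X$. Join two states $a$ and $\tilde a$ if $z_a(x)-z_{\tilde a}(x)\in\Phi-\Phi$. Terms of (5) from different connected components have no frequency in common. Distinct exponentials are linearly independent, so the sum over each component vanishes separately. Evaluating at $\lambda_{d_0}$ gives, for every component $\mathcal C$,

$$\sum_{h\in\mathcal C}p_{d_0}(x,h)=\sum_{h'\in\mathcal C}p'_{d_0}(x,h'). \tag{6}$$

All terms are positive, so every component contains states of both models. Within a component, each difference $z_a(x)-z_{\tilde a}(x)$ is a sum of at most $2m$ elements of $\Phi-\Phi$. These sums form a finite set that does not depend on $x$. Let $C>0$ bound their norms. This proves (II) on $\mathcal X$, and hence everywhere by continuity.

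For (III), draw $\mathbf O$ from $p_{d_0}$. Next, draw a component with probability proportional to (6). Draw $\mathbf H$ and $\mathbf H'$ within that component, with probabilities proportional to the terms in (6). Finally, draw the remaining variables and noises of each model from their conditional laws. Both models then have their correct laws in environment $d_0$. The difference $\mathbf S-B^\top\mathbf S'$ lies in the finite set above.

**Step 4: Proof of (I).** Fix any $d\in[D]$. Put $\kappa=B(\lambda_d-\lambda_{d_0})$ and $\kappa'=\lambda'_d-\lambda'_{d_0}$. By (3) and (III), uniformly over measurable sets $E$,

$$\mathbb E_{d_0}\big[e^{\kappa'\cdot\mathbf S'};\mathbf O\in E\big]\asymp P_d(\mathbf O\in E)\asymp\mathbb E_{d_0}\big[e^{(\lambda_d-\lambda_{d_0})\cdot\mathbf S};\mathbf O\in E\big]\asymp\mathbb E_{d_0}\big[e^{\kappa\cdot\mathbf S'};\mathbf O\in E\big].$$

Taking $E=\mathbb R^n$ shows that both tilts of $\mathcal M'$ can be normalized. Call the resulting laws $P^\kappa$ and $P^{\kappa'}$. Each has the mechanisms of $\mathcal M'$, independent noises and a positive density, so Lemma 2 applies to both. Taking $E=E_R$ for a target $X_l$ of $\mathcal M'$ gives

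$$P^\kappa(S'_l>R)\asymp P^{\kappa'}(S'_l>R).$$

If $\kappa'_l>\kappa_l$, the ratio of the right side to the left is at least a constant times $e^{(\kappa'_l-\kappa_l)R}$, which is unbounded. The opposite inequality is excluded in the same way. Hence $\kappa=\kappa'$, which means that $\lambda'_d=B\lambda_d+b$. ∎

### A.5 Proof of Theorem 2

Fix $X_j\in\mathbf{T_O}$, and work in the coupling of Proposition 2(III). Put

$$U=\sum_lB_{lj}S'_l,\qquad\Lambda=\{l:B_{lj}\ne0\},$$

so that $|S_j-U|\le C$. Since $S_j$ is unbounded, $\Lambda\neq\emptyset$. Since $S_j\ge0$ and the $S'_l$ are independent and unbounded, all $B_{lj}$ are nonnegative. We show that $\Lambda=\{j\}$.

**(i) If $l\in\Lambda\setminus\{j\}$, then $X_l$ is a parent of $X_j$ in $\mathcal M$.** Let $x_l\to\infty$ with the other coordinates fixed. Then $s'_l(x,h')\to\infty$. Proposition 2(II) and the nonnegativity of the coefficients give $\max_hs_j(x,h)\to\infty$. But $s_j(x,h)$ depends on $x$ only through $x_j$ and the observed parents of $X_j$.

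**(ii) $j\in\Lambda$.** Suppose not. By (i), $\mathbf X_\Lambda$ is independent of $S_j$. Choose $c$ with $P(|\mathbf X_\Lambda|\le c)\ge1/2$.

In $\mathcal M'$, let $\omega$ be the vector of noises of all variables outside $\Lambda$. It is independent of $U$. Suppose $|\mathbf X_\Lambda|\le c$. By Assumption 2(a) and induction in causal order, every variable is then bounded in terms of $c$ and $|\omega|$. Since $\mathbf s'$ is continuous, it follows that $U\le\psi(|\omega|)$ for some finite nondecreasing function $\psi$.

Put $\varepsilon(R)=P(\psi(|\omega|)>R)$, which tends to zero as $R\to\infty$. Then

$$\tfrac12P(S_j>R+C)\le P(|\mathbf X_\Lambda|\le c,\ U>R)\le\varepsilon(R)\,P(U>R)\le\varepsilon(R)\,P(S_j>R-C).$$

Iterating this inequality shows that the tail of $S_j$ decays faster than every exponential. This contradicts Assumption 2(b).

**(iii) $\Lambda$ has no other element.** Suppose $l\in\Lambda\setminus\{j\}$. Fix a state $h$ and all coordinates except $x_l$ and $x_j$. Let $x_l\to\infty$, and choose $x_j$ so that $s_j(x,h)=0$, as Assumption 2(a) allows. By Proposition 2(II), for each such $x$ there is a state $h'$ at which $s'_l(x,h')$ and $s'_j(x,h')$ are both below a fixed constant.

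Consider whichever of $X_l$ and $X_j$ comes first in the causal order of $\mathcal M'$. Its observed parents are fixed, its latent parents take finitely many values, and its noise is bounded. So it stays bounded. The other variable then has bounded parents and bounded noise, so it stays bounded too. This contradicts $x_l\to\infty$.

**Conclusion.** For each $X_j\in\mathbf{T_O}$, we have $X_j\in\mathbf{T'_O}$, and the only nonzero entry in column $j$ of $B$ is $B_{jj}>0$. If some $X_l$ belonged to $\mathbf{T'_O}\setminus\mathbf{T_O}$, row $l$ of $B$ would be zero. By Proposition 2(I), $\lambda'_{d,l}$ would then be constant in $d$, so $X_l$ would not be a target of $\mathcal M'$. Hence $\mathbf{T'_O}=\mathbf{T_O}$, and $B$ is diagonal with positive diagonal. ∎
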